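# Variance Collapse Without Lipschitz Bounds: Sharp Rates for Moment Propagation in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment propagation attaches an epistemic variance to each sample of a flow matching model. Saavedra-Ruiz et al. (2026) showed that marginalizing the weights at each of $T$ Euler steps, as BayesDiff does, forces this variance below $e^{2L}\sigma^2/T$. Here $L$ is a global Lipschitz constant of the velocity and $\sigma^2$ bounds its predictive variance. That bound is vacuous for the exact velocity of every bounded data distribution. We remove the Lipschitz assumption and show that: i) the exact moment recursion keeps the rate $1/T$ at most seeds if only contraction and growth are bounded, even for discontinuous fields; ii) for bounded fields with a monotone denoiser in dimension $D$, its worst seed-averaged variance is $T^{-\min\{1/2,\,2/(2D+1)\}}$, with upper and lower bounds that match up to a logarithm; and iii) for the exact velocity of any bounded data distribution, collapse also holds for the Gaussian beliefs used by BayesDiff, with the covering dimension of the data in place of $D$.

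## 1 Introduction

Robot policies built on flow matching generate an action by integrating an ODE from a random seed. A posterior over the weights induces a spread in that action, which can warn that the policy is in an unfamiliar situation. BayesDiff (Kou et al., 2024) estimates this spread by carrying moments through the solver and integrating out the weights at every step.

Saavedra-Ruiz et al. (2026) found that this estimate vanishes as the solver is refined, and called the effect *variance collapse*. Their proof bounds each step by the largest stretching anywhere in space. However, a generative flow must stretch strongly between modes. For data uniform on $\{-1,1\}$, the exact velocity has slope $t(1-t)^{-3}-(1-t)^{-1}$ at the origin. For any bounded data, its Lipschitz constant at the last Euler step is at least $T$. The known bound therefore does not decide whether collapse occurs for a perfectly trained model.

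We prove collapse from the opposite side of the Lipschitz condition. Exact velocities may separate points very quickly, but they bring points together at rate at most $1/(1-t)$. A flow with limited contraction must create volume in order to stretch, and a bounded region has little volume available. Most seeds therefore experience only moderate stretching.

This gives three results:

1. The $O(1/T)$ bound needs no upper Lipschitz bound, outside a small set of seeds (Theorem 1). For monotone denoisers, a polynomial in $L$ replaces $e^{2L}$ (Corollary 1).
2. We determine the worst-case exponent of the seed-averaged variance in every dimension (Theorem 2).
3. Collapse holds for the exact velocity of every bounded data distribution, with exact, full Gaussian or diagonal Gaussian beliefs (Theorem 3).

## 2 Preliminaries

**Flow matching.** Let $u(x,t)$, $x\in\mathbb R^D$, be the Borel velocity field given by the MAP weights. Put $\Delta t=1/T$, $t_i=i/T$ and $h_i(x)=x+\Delta t\,u(x,t_i)$. The *MAP path* from a seed $x_0$ is $\bar x_0=x_0$, $\bar x_{i+1}=h_i(\bar x_i)$.

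The *denoiser* is $\hat x(x,t)=x+(1-t)u(x,t)$. It is *monotone* if $\langle \hat x(x,t)-\hat x(x',t),x-x'\rangle\ge0$ for all $x,x'$ at every grid time $t<1$. The *exact velocity* of a data law $\mu$ has denoiser $\mathbb E[X\mid tX+(1-t)Z=x]$, where $X\sim\mu$ and $Z\sim\mathcal N(0,I)$ are independent. This denoiser is monotone, since its Jacobian is a nonnegative multiple of a covariance matrix.

**Moment recursions.** Let $\Gamma(x,t)$ be the predictive covariance of the velocity, assumed only to be Borel. In BayesDiff it is diagonal. Marginalizing the weights at each step gives

$$x_{i+1}=h_i(x_i)+\Delta t\,\xi_i,\qquad \xi_i\mid x_0,\dots,x_i\sim\mathcal N\big(0,\Gamma(x_i,t_i)\big).\tag{1}$$

Write $P_i$ for the covariance of $x_i$ at a fixed seed. The *exact recursion* takes all moments under (1), so its diagonal satisfies equation (8) of Saavedra-Ruiz et al. The two *Gaussian recursions* replace the law after each step by a Gaussian with the same mean and either the same covariance or its diagonal part. BayesDiff draws its particles from a diagonal Gaussian belief.

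We use $\mathbb E,\Pr$ at a fixed seed, and $\mathbb E_0,\Pr_0$ for averages over $x_0\sim\mathcal N(0,I)$.

**The known bound.** Theorem 1 of Saavedra-Ruiz et al. gives $\operatorname{tr}P_T\le e^{2L}\sigma^2/T$ under two conditions:

- **(A1)** *Lipschitz field.* Each $u(\cdot,t)$ is $L$-Lipschitz.
- **(A2)** *Bounded predictive variance.* $\operatorname{tr}\Gamma(x,t)\le\sigma^2$ everywhere, where $\sigma>0$.

## 3 Collapse Without a Lipschitz Bound

We keep (A2) and weaken (A1). We first bound the variance seed by seed, and then average over seeds.

**Bounded contraction gives the rate $1/T$.** Consider the following conditions at step $i$.

- **(B1)** *Bounded contraction.* For some $0\le\kappa_i<T$ and all $x,x'$, we have $\langle u(x,t_i)-u(x',t_i),x-x'\rangle\ge-\kappa_i|x-x'|^2$.
- **(B2)** *Linear growth.* For fixed $b\ge0$ and $R\ge1$, we have $|h_i(x)|\le(1+b/T)\max\{|x|,R\}$.

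Neither condition implies continuity. For $T>L$, both follow from (A1), with $\kappa_i=L$, $R=1$ and $b=L+\max_i|u(0,t_i)|$. A monotone denoiser gives (B1) with $\kappa_i=1/(1-t_i)$ for $i\le T-2$. A speed bound $|u|\le V$ gives (B2) with $b=V$ and $R=1$. Define

$$\Lambda_n=\prod_{i<n}\Big(1-\frac{\kappa_i}{T}\Big)^{-1},\qquad \Theta_n=\frac1T\sum_{i=1}^n\frac{\Lambda_i^2}{\Lambda_n^2}\le1,\qquad W_n=(e^bR\Lambda_n)^D .$$

**Theorem 1 (Collapse under bounded contraction).** *Let $1\le n\le T$. Assume (A2), and assume (B1) and (B2) for $i<n$. There is a function $M:\mathbb R^D\to[1,\infty]$, independent of $\Gamma$, such that at every seed the exact recursion satisfies*

$$\operatorname{tr}P_n\le\mathbb E|x_n-\bar x_n|^2\le C\,\Theta_n\,M(x_0)^2\log\big(eM(x_0)\big)\,\frac{\sigma^2}{T},\tag{2}$$

*and $\Pr_0(M>\lambda)\le CW_n/\lambda$ for all $\lambda>0$. The constant $C$ depends only on $D$. Under (A1) with $T\ge2L$, one can take $M\le C(4e)^{LD}$ everywhere. The proof is in Appendix A.1.*

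The last statement recovers the known rate at every seed. Without (A1), if $\kappa_i$, $b$ and $R$ are bounded independently of $T$, we obtain
$$\operatorname{tr}P_T=O\big(\delta^{-2}\log(e/\delta)/T\big)$$
outside a set of seeds of probability $\delta$. Section 4 shows that an exceptional set is unavoidable.

*Proof sketch.* After rescaling by $\Lambda_i$, the MAP sampler has a 1-Lipschitz left inverse $\Psi$. Let $M(x_0)$ measure how much larger the preimages of balls around $x_0$ are than the balls themselves. These preimages are connected, so their volumes control their diameters. The noisy path is also unlikely to approach any fixed backward trajectory. Integrating over such trajectories shows that $\Psi$ sends the noisy endpoint close to $x_0$.

**Corollary 1 (Polynomial dependence on $L$).** *Assume (A1) with $1\le L\le T/2$, (A2), (B2) and a monotone denoiser. For $0<\delta<1$, with probability at least $1-\delta$ over the seed, the exact recursion satisfies*

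$$\operatorname{tr}P_T\le C\,\frac{L^{2D-1}\log(eL/\delta)}{\delta^2}\,\frac{\sigma^2}{T},\qquad C=C(D,b,R).$$

*The proof is in Appendix A.1.*

**The seed average has a different exponent.** Rare seeds can dominate the average variance. Let $\mathcal F$ be the class of pairs $(u,\Gamma)$ with $|u|\le V$, a monotone denoiser and (A2). Set

$$\alpha(k)=\min\Big\{\frac12,\ \frac{2}{2k+1}\Big\}.$$

**Theorem 2 (Sharp collapse exponent).** *Fix $D\ge1$ and $V,\sigma>0$. There are $c,C>0$ such that, for all large $T$, the exact recursion satisfies*

$$c\,T^{-\alpha(D)}\le\sup_{(u,\Gamma)\in\mathcal F}\mathbb E_0\operatorname{tr}P_T\le C\Big(\frac{\log T}{T}\Big)^{\alpha(D)}.$$

*The proof is in Appendices A.2 and A.3.*

*Proof sketch.* Apply Theorem 1 at time $1-r$. The spread is then $O(r)$, except on seeds of probability about $T^{-1/2}r^{-D-1/2}$. The remaining steps add only $O(r)$. Integrating this tail bound gives the upper estimate.

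**Every bounded data distribution collapses.** Exact velocities of bounded data are unbounded in space, and a Gaussian belief does not follow the trajectories of (1). The next result handles both difficulties.

**Theorem 3 (Collapse for arbitrary bounded data).** *Let $\mu$ be supported in the ball of radius $R\ge1$ about the origin. Suppose that, for some $k\ge0$ and every $0<r\le1$, its support can be covered by $Ar^{-k}$ balls of radius $r$. Let $u$ be its exact velocity and assume (A2). For $T\ge2$, the exact recursion and both Gaussian recursions satisfy*

$$\mathbb E_0\operatorname{tr}P_T\le C\,(\log T)^{D/2+6}\,T^{-\alpha(k)},\qquad C=C(D,R,A,k,\sigma).$$

*The proof is in Appendix A.4.*

The covering condition always holds with $k=D$ and $A=(3R)^D$. For a finite data set or a curve of finite length, the exponent is $1/2$ in every ambient dimension.

## 4 Evaluation of Sharpness

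We test the bounds on explicit examples, guided by two questions.

- **Q1:** Must the worst-case exponent depend on the dimension? (§4.1)
- **Q2:** Does the averaged rate $1/T$ fail for an exact velocity? (§4.2)

Both propositions concern the exact recursion and large $T$, and are proved in Appendix A.3. Their covariance $\Gamma$ equals $\sigma^2e_1e_1^{\mathsf T}$ on one time interval and zero elsewhere. It comes from one uncertain last-layer weight whose feature is the indicator of that interval.

### 4.1 Dependence on the dimension

**Proposition 1.** *(a) For $D=1$, some pair in $\mathcal F$ satisfies (B1) with $\kappa_i=0$ and has $\operatorname{tr}P_T\ge c$ whenever $|x_0|\le\sigma/\sqrt T$.*

*(b) For every $D$, some pair in $\mathcal F$, depending on $T$, has $\operatorname{tr}P_T\ge cT^{-2/(2D+1)}$ at every seed. It satisfies (B1) and (B2) with $\Theta_TW_T^2/T\le CT^{-2/(2D+1)}$.*

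Part (a) shows that Theorem 1 needs its exceptional seeds. Part (b) shows that the factor $\Theta_TW_T^2$, which Theorem 1 gives at typical seeds, is attained. The field first compresses every coordinate toward a fine lattice. It then expands the coordinates one at a time and passes a single perturbation from each to the next.

### 4.2 Two-mode data

**Proposition 2.** *Let $u$ be the exact velocity of the uniform law on $\{-e_1,e_1\}$, and let $\Gamma=\sigma^2e_1e_1^{\mathsf T}\mathbf 1_{t<1/2}$. Then $\mathbb E_0\operatorname{tr}P_T\ge cT^{-1/2}$.*

Thus the averaged rate $1/T$ already fails with two modes. For the exact recursion, the exponent in Theorem 3 is optimal whenever $k\le3/2$.

## 5 Related Work

The closest result is the collapse theorem of Saavedra-Ruiz et al. (2026), who also repair the estimator by carrying the covariance between state and weights. Related propagation schemes appear in Gupta et al. (2026) and Han et al. (2026). Mean-square bounds for randomized ODE solvers under Lipschitz hypotheses are known for probabilistic integrators (Conrad et al., 2017) and continuous-time dropout (Álvarez-López and Hernández, 2025). Stéphanovitch (2026) obtains dimension-free stability from an *upper* one-sided Lipschitz bound, which he proves for weakly log-concave data.

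Condition (B1) is the expansive regime of Lions and Seeger (2023). We take from that theory the rescaling to a monotone field and the use of a Lipschitz backward flow. They treat stochastic flows in this regime when the noise is constant in space. Theorem 1 instead gives a quantitative bound for the Euler chain with measurable, possibly degenerate, state-dependent noise. Maximal-function estimates for flows go back to Crippa and De Lellis (2008). Our diameter estimate is in the spirit of the regularity theory for inverse maps of Hencl, Koskela and Onninen (2007). Proposition 1(a) is an instance of the Peano phenomenon (Bafico and Baldi, 1982).

The proof of Theorem 3 borrows several tools. Li et al. (2024) track densities and Jacobian determinants along deterministic samplers, and Li and Yan (2024) measure intrinsic dimension by covering numbers. The hyperbolic-cosine supermartingale follows Pinelis (1994). The view of Gaussian moment matching as a projected gradient flow follows Lambert et al. (2022).

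## 6 Limitations

Theorems 1 and 2 concern the exact recursion. We treat Gaussian beliefs only for exact velocities, and do not analyze finite particle error. A trained denoiser need not be monotone. The constants depend on $D$, so Corollary 1 improves on $e^{2L}$ only when $L$ is large relative to $D$. A logarithmic gap remains in Theorem 2, and we do not claim that Theorem 3 has the best exponent for $k>3/2$.

## 7 Conclusion

Variance collapse does not require a bound on how quickly the flow separates points. Bounded contraction and growth give the rate $1/T$ at most seeds. For bounded fields with monotone denoisers, the seed average has worst-case exponent $\min\{1/2,2/(2D+1)\}$. With an exact velocity and bounded predictive variance, the BayesDiff recursion collapses for every bounded data distribution.

## A Appendix

Balls $B(x,\rho)$ are closed. We write $\omega_j$ for the volume of the unit ball in $\mathbb R^j$, with $\omega_0=1$, and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. Constants may change between lines and have the dependence stated in the result being proved.

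### A.1 Collapse under bounded contraction

Lemma 1 constructs the backward map. Lemmas 2 and 3 control its geometry and the effect of the noise, and together they give Theorem 1. We use two classical facts.

- **Minty's theorem** (Minty, 1962). A monotone map $F:\mathbb R^D\to\mathbb R^D$ has a maximal monotone extension $\bar F$ with closed convex values. The resolvent $(I+\bar F)^{-1}$ is single-valued, defined everywhere and 1-Lipschitz. If $F$ is continuous, then $\bar F=F$.
- **The maximal inequality** (Rudin, 1987, Theorem 7.4). For a finite Borel measure $\nu$, the set where $\sup_{\rho>0}\rho^{-D}\nu(B(x,\rho))>\lambda$ has volume at most $C_D\,\nu(\mathbb R^D)/\lambda$.

Rescale by $y_i=\Lambda_ix_i$ and $\bar y_i=\Lambda_i\bar x_i$. Then

$$y_{i+1}=H_i(y_i)+\eta_i,\qquad H_i(y)=\Lambda_{i+1}h_i(y/\Lambda_i).\tag{3}$$

Given the past, $\eta_i$ is a centered Gaussian with total variance at most $\varepsilon_i^2$, where

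$$\varepsilon_i=\sigma\Lambda_{i+1}/T,\qquad \varepsilon^2:=\sum_{i<n}\varepsilon_i^2=\sigma^2\Lambda_n^2\Theta_n/T.\tag{4}$$

Condition (B1) gives $\langle H_i(y)-H_i(y'),y-y'\rangle\ge|y-y'|^2$, so $H_i-I$ is monotone. Let $Q_i$ be the resolvent of a maximal monotone extension. Then $Q_i\circ H_i=I$. Set $\Psi=Q_0\circ\cdots\circ Q_{n-1}$.

**Lemma 1 (The backward map).** *The map $\Psi$ is 1-Lipschitz, $\Psi(\bar y_n)=x_0$, and $|z|\le e^b\Lambda_n\max\{|\Psi(z)|,R\}$ for every $z$. The preimage of a ball is compact and connected.*

*Proof.* The first two claims follow from the construction. Suppose $Q_i(z)=y$ and $z\ne0$, and put $e=z/|z|$. Monotonicity of the extension between $y$ and $y+\tau e$, for $\tau>0$, gives
$$\langle H_i(y+\tau e)-\tau e-z,\ e\rangle\ge0.$$
Hence $|z|\le|H_i(y+\tau e)|$. Apply (B2) and let $\tau\downarrow0$ to get
$$|z|/\Lambda_{i+1}\le(1+b/T)\max\{|y|/\Lambda_i,R\}.$$
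Iteration proves the growth bound.

Each $Q_i$ is continuous and onto, has convex fibers, and has bounded preimages of bounded sets. Let $K$ be compact and connected. Then $Q_i^{-1}(K)$ is compact. If it split into two disjoint nonempty compact sets, each fiber would lie in one of them. Their images would then be disjoint and would disconnect $K$. So $Q_i^{-1}(K)$ is connected. Apply this $n$ times. ∎

Define
$$\nu(E)=\operatorname{vol}\Psi^{-1}(E),\qquad M(x)=\max\Big\{1,\ \sup_{\rho>0}\rho^{-D}\nu(B(x,\rho))\Big\}.$$

**Lemma 2 (Volume controls stretching).** *We have $\Pr_0(M>\lambda)\le CW_n/\lambda$. If $M(x_0)<\infty$, then for every $z$,*
$$|z-\bar y_n|\le CM(x_0)\,|\Psi(z)-x_0|.$$

*Proof.* Since $W_n\ge1$, we may assume $\lambda\ge1$. Lemma 1 gives $\nu(B(0,\rho))\le CW_n\rho^D$ for $\rho\ge1$. Consider $x$ in the unit cube centered at $j\in\mathbb Z^D$. Radii $\rho\ge1$ contribute at most $CW_n(1+|j|)^D$ to the supremum, and we apply Markov's inequality to this part. For radii below one, apply the maximal inequality to the restriction of $\nu$ to the 1-neighborhood of the cube. Thus $\{M>\lambda\}$ occupies volume at most $CW_n(1+|j|)^D/\lambda$ in the cube. Multiply by the maximum Gaussian density on the cube and sum over $j$.

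For the second claim, take $\rho>|\Psi(z)-x_0|$. The connected set $K=\Psi^{-1}(B(x_0,\rho))$ contains $z$ and $\bar y_n$. It therefore meets every hyperplane orthogonal to $z-\bar y_n$ that lies between these points. Its $\rho$-neighborhood meets each such hyperplane in at least a $(D-1)$-dimensional ball of radius $\rho$. That neighborhood lies in $\Psi^{-1}(B(x_0,2\rho))$, because $\Psi$ is 1-Lipschitz. By Fubini's theorem,
$$\omega_{D-1}\rho^{D-1}|z-\bar y_n|\le\nu(B(x_0,2\rho))\le(2\rho)^DM(x_0).$$
Divide by $\rho^{D-1}$ and let $\rho\downarrow|\Psi(z)-x_0|$. ∎

**Lemma 3 (The endpoint maps back near the seed).** *We have $\mathbb E|\Psi(y_n)-x_0|^2\le C\varepsilon^2\log(eM(x_0))$.*

*Proof.* Fix $z$ and define the deterministic points $z_n=z$ and $z_i=Q_i(z_{i+1})$. Let $v_i$ be the unit vector along $H_i(y_i)-z_{i+1}$, or $e_1$ if this difference vanishes. Since $Q_i$ is 1-Lipschitz,
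$$|y_{i+1}-z_{i+1}|\ge|H_i(y_i)-z_{i+1}|+\langle v_i,\eta_i\rangle\ge|y_i-z_i|+\langle v_i,\eta_i\rangle.$$
Thus $|y_n-z|\ge|x_0-\Psi(z)|+N$, where $N=\sum_{i<n}\langle v_i,\eta_i\rangle$. Each $v_i$ is determined by the past, so $\mathbb Ee^{\theta N}\le e^{\theta^2\varepsilon^2/2}$ for all real $\theta$. With $w(z)=|\Psi(z)-x_0|/\varepsilon$, Chernoff's bound gives
$$\Pr(|y_n-z|\le\varepsilon)\le e^{-(w(z)-1)_+^2/2}.$$

On this event, $w(y_n)\le w(z)+1$. Average over $z\in B(y_n,\varepsilon)$ and use $\operatorname{vol}\{w\le j\}\le M(x_0)(j\varepsilon)^D$:
$$\begin{aligned}
\mathbb Ee^{w(y_n)^2/4}&\le\frac1{\omega_D\varepsilon^D}\int e^{(w(z)+1)^2/4-(w(z)-1)_+^2/2}\,dz\\
&\le CM(x_0)\sum_{j\ge1}j^De^{(j+1)^2/4-(j-2)_+^2/2}\le CM(x_0).
\end{aligned}$$
Jensen's inequality finishes the proof. ∎

*Proof of Theorem 1.* Lemma 2 gives the tail bound. Lemma 2 with $z=y_n$ and Lemma 3 give $\mathbb E|y_n-\bar y_n|^2\le C\varepsilon^2M^2\log(eM)$. Dividing by $\Lambda_n^2$ and using (4) proves (2).

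Under (A1) with $T\ge2L$, take $\kappa_i=L$, so that $\Lambda_n\le4^L$. Each $H_i$ is continuous, so $\Psi^{-1}=H_{n-1}\circ\cdots\circ H_0$. This map is $e^L\Lambda_n$-Lipschitz, which gives $M\le C(4e)^{LD}$. ∎

*Proof of Corollary 1.* Take $\kappa_i=\min\{L,1/(1-t_i)\}$ and $m=\lfloor T/L\rfloor$. The first $T-m$ factors of $\Lambda_T$ have product at most $T/m\le2L$. The rest have product at most $(1-L/T)^{-T/L}\le4$. Hence $\Lambda_i\le\min\{8L,1/(1-t_i)\}$, and
$$\frac1T\sum_{i=1}^T\Lambda_i^2\le\frac{64L^2}T+\int_0^1\min\{64L^2,r^{-2}\}\,dr\le48L.$$
It follows that
$$W_T\le CL^D,\qquad\Theta_TW_T^2\le CL^{2D-1}.\tag{5}$$
With probability at least $1-\delta$, we have $M\le CW_T/\delta$. Substitute this into (2). ∎

### A.2 Averaging over seeds

The upper bounds in Theorems 2 and 3 both end with the following integration.

**Lemma 4.** *Let $U\in[0,1]$ be a function of the seed, and let $k\ge0$, $0<\beta\le1$ and $r_0\ge1/T$. Suppose $\Pr_0(U>r)\le\beta r^{-k-1/2}$ for every multiple $r$ of $1/T$ in $[r_0,1/2]$. Then $\mathbb E_0U^2\le C_k(r_0^2+\beta^{2\alpha(k)})$, with an additional factor $\log(e/\beta)$ when $k=3/2$.*

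*Proof.* We may assume $r_0\le1/4$. Rounding $\min\{r,1/2\}$ down to the grid extends the hypothesis to all $r\in[2r_0,1]$, at the cost of a factor $C_k$. Therefore
$$\mathbb E_0U^2\le4r_0^2+C_k\int_0^1r\min\{1,\beta r^{-k-1/2}\}\,dr.$$
Split the integral at $r=\beta^{2/(2k+1)}$. It is $O(\beta)$ for $k<3/2$, $O(\beta\log(e/\beta))$ for $k=3/2$, and $O(\beta^{4/(2k+1)})$ for $k>3/2$. ∎

*Proof of the upper bound in Theorem 2.* Fix $1\le n<T$ and put $r=1-t_n$. With $\kappa_i=1/(1-t_i)$ we have $\Lambda_i=1/(1-t_i)$. Hence $W_n\le Cr^{-D}$ and
$$\Theta_n=\frac{(T-n)^2}{T}\sum_{i=1}^n\frac1{(T-i)^2}\le2r.\tag{6}$$
If $M(x_0)\le\sqrt{Tr/\log T}$, then (2) gives $\|x_n-\bar x_n\|_2\le Cr$. The speed bound and orthogonality of the noise increments give
$$\|x_T-x_n\|_2\le Vr+\sigma\sqrt{r/T}\le(V+\sigma)r.$$
The same estimate at $n=0$ gives $\operatorname{tr}P_T\le(V+\sigma)^2$ at every seed. Consequently, for a suitable constant $C'$, the variable $U=\sqrt{\operatorname{tr}P_T}/C'$ lies in $[0,1]$ and satisfies
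$$\Pr\nolimits_0(U>r)\le C\sqrt{\log T/T}\;r^{-D-1/2}.$$
Apply Lemma 4 with $k=D$ and $r_0=1/T$. ∎

### A.3 Lower bounds

Proposition 1(a) gives the lower bound of Theorem 2 for $D=1$, and Proposition 1(b) gives it for $D\ge2$.

*Proof of Proposition 1(a).* For the first $n=\lceil T/2\rceil$ steps, set $u=0$ and $\Gamma=\sigma^2$. Afterwards set $u=V\operatorname{sign}(x)$ and $\Gamma=0$. Then $x_n\sim\mathcal N(x_0,\sigma^2n/T^2)$. If $|x_0|\le\sigma/\sqrt T$, each sign of $x_n$ has probability bounded below. Since $x_T=x_n+V(1-t_n)\operatorname{sign}(x_n)$, the variance is bounded below. ∎

*Proof of Proposition 1(b).* Set
$$m=\lceil T^{2D/(2D+1)}\rceil,\quad r=\frac mT,\quad q=2Dr,\quad p=\frac{Vq}{\sqrt D},\quad w=qp,\quad K=\frac1{8Dq}.$$
Then $r\asymp T^{-1/(2D+1)}$, and $K\ge1$ for large $T$. Let $o(s)\in[-p/2,p/2)$ be the offset of $s$ from the lattice $p\mathbb Z$. Write $x^d$ for coordinate $d$. Unspecified velocities and covariances are zero.

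*Compression.* For the first $T-2Dm$ steps, set $u^d=-o(x^d)/(1-t)$ for every $d$. The speed is at most $\sqrt D\,p/(2q)\le V$. The denoiser rounds each coordinate to the lattice, so it is monotone. Each step multiplies every offset by $(1-t_{i+1})/(1-t_i)$. At the end, all offsets have size at most $w/2$.

From now on $1-t\le q$, so the denoiser is monotone whenever $u+x/q$ is monotone. Divide the remaining steps into $2D$ phases of $m$ steps, in the order

> noise, stretch 1, shear 1, stretch 2, …, shear $D-1$, stretch $D$.

*Noise.* Set $\Gamma=\sigma^2e_1e_1^{\mathsf T}$. This adds $z\sim\mathcal N(0,\sigma^2r/T)$ to $x^1$.

*Stretch $d$.* At local step $j=0,\dots,m-1$, put $K_j=1+(K-1)j/m$ and
$$u^d=\frac{K-1}{rK_j}\,o(x^d)\qquad\text{where }|o(x^d)|\le K_jw.$$
Interpolate linearly in $x^d$ across the gaps. The speed is at most $Kw/r=p/(4q)\le V$. Since $Kw=p/(8D)$, the gaps have length at least $p/2$, so all slopes are at least $-1/q$. Step $j$ multiplies an offset in the stated region by $K_{j+1}/K_j$. The phase therefore multiplies any initial offset of size at most $w$ by $K$.

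*Shear $d$.* Set $u^{d+1}=\operatorname{dist}(x^d,w\mathbb Z)/q$. This field is $1/q$-Lipschitz and has speed at most $p/2\le V$. The phase adds $\operatorname{dist}(x^d,w\mathbb Z)/(2D)\le w/4$ to $x^{d+1}$, so the offset of that coordinate remains at most $w$ in size.

*The variance.* Put
$$a=\min\{w/(4K^{D-1}),\ \sigma\sqrt{r/T}\}.$$
Both terms are of order $r^{D+1}$. For $|z|\le a$, the final coordinates are
$$f_1(z)=c_1+Kz,\qquad f_{d+1}(z)=c_{d+1}+\frac K{2D}\operatorname{dist}(f_d(z),w\mathbb Z),$$
where the $c_d$ depend on the seed but not on $z$.

Suppose $d<D$ and $f_d$ is affine with slope $\pm K^d/(2D)^{d-1}$ on an interval in $[-a,a]$. The image has length at most $2aK^{D-1}\le w/2$, so its interior contains at most one kink of the distance function. Thus $f_{d+1}$ has the corresponding form on a subinterval at least half as long.

By induction, $f_D$ is affine with slope of size at least $cK^D$ on an interval of length at least $ca$. The density of $z$ on that interval is at least $c/a$. Hence
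$$\operatorname{tr}P_T\ge cK^{2D}a^2\asymp r^2\asymp T^{-2/(2D+1)}.$$

Finally, (B1) holds with $\kappa_i=\min\{1/q,1/(1-t_i)\}$, and (B2) follows from the speed bound. The calculation of (5), with $L=1/q$, gives $\Theta_TW_T^2/T\le Cq^{1-2D}/T\le Cr^2$. ∎

*Proof of Proposition 2.* Let $s_i=t_i/(1-t_i)$ and $\Delta s_i=s_{i+1}-s_i$. The rescaled first coordinate $y_i=x_i^1/(1-t_i)$ satisfies, for $i\le T-2$,
$$y_{i+1}=y_i+\Delta s_i\tanh(s_iy_i)+\eta_i.$$
For $i<n=\lceil T/2\rceil$, the $\eta_i$ are independent Gaussians with variance at least $\sigma^2/T^2$. For these steps, $s_i\le1$ and $\Delta s_i\le C/T$.

The process $y_i-(1-i/n)y_0$ starts at zero and ends at $y_n$. It obeys the same recursion with an additional drift of size at most $C|y_0|/T$ per step. By the chain rule, its relative entropy with respect to the process started at zero is at most $CTy_0^2/\sigma^2$. For $|y_0|\le c/\sqrt T$, Pinsker's inequality bounds their total variation distance by $1/8$.

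When started at zero, $y_n$ is symmetric and has density at most $T/\sigma$. So, for $|y_0|\le c/\sqrt T$ and large $T$, both events $\{\pm y_n\ge T^{-2}\}$ have probability at least $1/4$.

After step $n$ there is no noise, the sign is preserved, $|y_i|$ is nondecreasing, and $s_i\ge1$. While $|y_i|\le1$ and $\Delta s_i\le1$,
$$|y_{i+1}|\ge(1+\Delta s_i/2)|y_i|\ge e^{\Delta s_i/4}|y_i|.$$
Let $n'=T-\lceil\sqrt T\rceil$. We have $\Delta s_i\le1$ for $i<n'$, and $s_{n'}-s_n\ge8\log T$ for large $T$. On either event, therefore, $|y_{T-1}|\ge1$. The output $x_T^1=\tanh(s_{T-1}y_{T-1})$ then has size at least $\tanh1$ and the sign of $y_n$. Thus $\operatorname{tr}P_T\ge c$ on a set of seeds of probability at least $c/\sqrt T$. ∎

### A.4 Exact velocities and Gaussian beliefs

Lemma 5 bounds the volume created along the MAP path. Lemma 6 shows that each belief stays near this path while that volume is moderate. Lemma 7 controls the remaining steps.

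The last Euler map is the denoiser, so $\operatorname{tr}P_T\le R^2+\sigma^2$. We may therefore assume that $T$ is large. Put $\ell=\log T$ and fix $n$ with $r=1-t_n\in[T^{-1/4},1/2]$. Use (3) with
$$\Lambda_i=\frac1{1-t_i},\qquad s_i=\Lambda_i-1,\qquad\Delta s_i=s_{i+1}-s_i.$$
Then $1/(2r)\le s_n\le1/r\le T^{1/4}$, and $\Delta s_i\le T^{-1/2}$ for $i<n$.

The Gibbs variational formula reads
$$g_s(y):=-\log\int e^{-|y-sX|^2/2}\,\mu(dX)=\min_\pi\Big\{\tfrac12\mathbb E_\pi|y-sX|^2+\mathrm{KL}(\pi\|\mu)\Big\}.\tag{7}$$
Its minimizer is the posterior $\pi_{s,y}\propto e^{-|y-sX|^2/2}\mu$. Let $v_s(y)$ be its mean and $c_s(y)\le R^2$ its total variance. Direct substitution gives
$$H_i(y)=y+\Delta s_i\,v_{s_i}(y),\qquad\nabla H_i(y)=I+s_i\Delta s_i\operatorname{Cov}(\pi_{s_i,y}).$$
Define
$$\tau_i=s_i\Delta s_i\,c_{s_i}(\bar y_i),\qquad J=\prod_{i<n}\det\nabla H_i(\bar y_i)\ge\prod_{i<n}(1+\tau_i).$$
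Let $\mathcal G$ be the set of seeds with $|x_0|^2\le4\ell$ and $J\le T^{D+1}$.

**Lemma 5 (Good seeds).** *We have $\Pr_0(\mathcal G^c)\le C/T$ and $\mathbb E_0[J\mathbf 1_{\mathcal G}]\le C\ell^{D/2}r^{-k}$. On $\mathcal G$, both $\sum_{i<n}\tau_i$ and $\max_{i\le n}g_{s_i}(\bar y_i)$ are at most $C\ell$.*

*Proof.* The map $x_0\mapsto\bar y_n$ is smooth and injective, with Jacobian determinant $J$. The Gaussian density is at most one, so $\mathbb E_0[J\mathbf 1_E]$ is at most the volume of the image of $E$. If $|x_0|^2\le4\ell$, then $|\bar y_n|\le2\sqrt\ell+Rs_n\le T$. Markov's inequality and the bound $\Pr_0(|x_0|^2>4\ell)\le2^{D/2}/T$ give the first claim.

Since $\tau_i\le R^2T^{-1/4}\le1$, on $\mathcal G$ we have $\sum\tau_i\le2\log J\le C\ell$.

Use $\pi=\pi_{s_i,\bar y_i}$ as a competitor in (7) at $(s_{i+1},\bar y_{i+1})$. Under $\pi$, the vectors $\bar y_{i+1}-s_{i+1}X$ and $\bar y_i-s_iX$ have the same mean. Hence
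$$g_{s_{i+1}}(\bar y_{i+1})-g_{s_i}(\bar y_i)\le\tfrac12(s_{i+1}^2-s_i^2)\,c_{s_i}(\bar y_i)\le\tau_i+\tfrac12R^2(\Delta s_i)^2.$$
Sum this, using $g_0(x_0)=|x_0|^2/2$ and $\sum(\Delta s_i)^2\le1$, to get the bound on $g$.

It follows that, on $\mathcal G$, the point $\bar y_n$ lies within $C\sqrt\ell$ of $s_n\operatorname{supp}\mu$. Since $s_nr\le1$, the image of $\mathcal G$ is covered by $Ar^{-k}$ balls of radius $C\sqrt\ell$. This bounds $\mathbb E_0[J\mathbf 1_{\mathcal G}]$. ∎

**Lemma 6 (The belief follows the MAP path).** *If $x_0\in\mathcal G$ and $J\le\sqrt{Tr}/\ell^3$, then $\|y_n-\bar y_n\|_2\le1$ for all three recursions.*

*Proof. Local stretching.* Set $\rho=\ell^{-3/2}$ and fix $i<n$. Write $\pi=\pi_{s_i,\bar y_i}$ and $Z=\bar y_i-s_iX$. By Lemma 5,
$$\mathbb E_\pi e^{|Z|^2/2}=e^{g_{s_i}(\bar y_i)}\le T^C,$$
and hence $\mathbb E_\pi|Z|\le C\sqrt\ell$. For a sufficiently large multiple $N$ of $\sqrt\ell$,
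$$\mathbb E_\pi[e^{|Z|}\mathbf 1_{|Z|>N}]\le T^Ce^{N-N^2/2}\le1/T.$$

For $|z|\le\rho$, the posterior at $\bar y_i+z$ has density $e^{-\langle z,Z\rangle}/\mathbb E_\pi e^{-\langle z,Z\rangle}$ with respect to $\pi$. By Jensen's inequality, the denominator is at least $e^{-C/\ell}$. Bound the total variance of this posterior by its second moment about $v_{s_i}(\bar y_i)$, and split at $|Z|=N$. This gives
$$c_{s_i}(\bar y_i+z)\le(1+C/\ell)\,c_{s_i}(\bar y_i)+C/T.$$
So $H_i$ is $L_i$-Lipschitz on $B(\bar y_i,\rho)$, where
$$L_i=1+(1+C/\ell)\tau_i+Cs_i\Delta s_i/T.$$
Put $K_i=\prod_{j<i}L_j$. The bounds $\sum\tau_i\le C\ell$ and $\sum s_i\Delta s_i\le\sqrt T$ give $K_n\le CJ$. By (4) and (6), $\varepsilon^2\le2\sigma^2/(Tr)$. Therefore $K_n\varepsilon\le C\ell^{-3}$.

*Second moments.* Let $E_i=\|y_i-\bar y_i\|_2$. Gaussian replacement leaves this quantity unchanged. For every $y$,
$$|H_j(y)-H_j(\bar y_j)|\le L_j|y-\bar y_j|+2R\,\Delta s_j\,\mathbf 1_{|y-\bar y_j|>\rho}.$$
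Suppose that, for all $j<i$,
$$\Pr(|y_j-\bar y_j|>\rho)\le T^{-4}.\tag{8}$$
Then $E_{j+1}\le(L_j^2E_j^2+\varepsilon_j^2)^{1/2}+2R\,\Delta s_j\,T^{-2}$ for these $j$. Induction from $E_0=0$ gives
$$E_i\le K_i(\varepsilon+2Rs_nT^{-2})\le C\ell^{-3},\tag{9}$$
with $C$ independent of $i$. It remains to prove (8) for all $j<n$.

*Tails.* For $\eta\sim\mathcal N(0,\Sigma)$, deterministic $z$ and $\theta>0$,
$$\mathbb E\cosh(\theta|z+\eta|)\le\cosh(\theta|z|)\,e^{\theta^2\operatorname{tr}\Sigma/2}.\tag{10}$$
Indeed, $f(z)=\cosh(\theta|z|)$ satisfies $\nabla^2f\preceq\theta^2fI$. Differentiating $\mathbb Ef(z+\sqrt t\,\eta)$ in $t$ and applying Grönwall's inequality proves (10).

For a Gaussian belief, (9) and (10) with $\theta=\ell^3$ give
$$\Pr(|y_i-\bar y_i|>\rho)\le Ce^{-\ell^{3/2}}\le T^{-4}.$$
Thus (8) follows by induction.

For the exact recursion, take $\theta=\ell^3K_n$, so that $\theta\varepsilon\le C$. Stop the process
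$$\cosh\big(\theta|y_i-\bar y_i|/K_i\big)\exp\Big(-\frac{\theta^2}2\sum_{j<i}\varepsilon_j^2\Big)$$
at the first $i\le n$ with $|y_i-\bar y_i|>\rho$. By (10), it is a nonnegative supermartingale starting at one. At an exit its value is at least $ce^{\ell^{3/2}}$. The probability of an exit is therefore at most $T^{-4}$, which proves (8). ∎

**Lemma 7 (The remaining steps).** *If $x_0\in\mathcal G$ and $\|y_n-\bar y_n\|_2\le1$, then $\operatorname{tr}P_T\le C\ell^2r^2$ for all three recursions.*

*Proof. A decreasing potential.* For $n\le i\le T$, put $z_i=x_i/t_i$. For $n\le i<T$, define
$$G_i(z)=g_{s_i}(s_iz)/s_i^2,\qquad F_i(z)=z-v_{s_i}(s_iz),$$
and set $G_T=0$. By (7),
$$G_i(z)=\min_\pi\Big\{\tfrac12\mathbb E_\pi|z-X|^2+s_i^{-2}\,\mathrm{KL}(\pi\|\mu)\Big\}.$$
This gives $0\le G_{i+1}\le G_i$. Using the minimizer at $z$ also gives
$$|F_i(z)|^2\le2G_i(z),\qquad G_i(z+w)\le G_i(z)+\langle F_i(z),w\rangle+\tfrac12|w|^2.\tag{11}$$
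Before Gaussian replacement, one step sends $z_i$ to
$$z_i-a_iF_i(z_i)+\frac{\xi_i}{Tt_{i+1}},\qquad a_i=\frac1{(T-i)t_{i+1}}\le\frac2{T-i}.$$

*A common representation.* Each recursion can be realized on a single probability space as
$$z_{i+1}=z_i-a_i\tilde F_i+\zeta_i.\tag{12}$$
Here $\tilde F_i$ is a function of $z_i$ and an orthogonal projection of $F_i(z_i)$ in $L^2$. The term $\zeta_i$ has mean zero given the past, and
$$\|\zeta_i\|_2^2\le a_i^2\big(\|F_i(z_i)\|_2^2-\|\tilde F_i\|_2^2\big)+4\sigma^2/T^2.\tag{13}$$

For the exact recursion, take $\tilde F_i=F_i(z_i)$.

For the full Gaussian recursion, project onto affine functions of $z_i$. Then $z_i-a_i\tilde F_i$ is Gaussian. The residual
$$-a_i\big(F_i(z_i)-\tilde F_i\big)+\xi_i/(Tt_{i+1})$$
is centered and uncorrelated with it. Let $\zeta_i$ be an independent centered Gaussian with the covariance of this residual. Then (12) has the required Gaussian law.

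For the diagonal recursion, project coordinate $d$ onto affine functions of $z_i^d$, and use the diagonal of the residual covariance. The resulting coordinates are independent Gaussians with the required means and variances. In each case, (13) follows from orthogonality and $t_{i+1}\ge1/2$.

*The displacement.* Put $\bar G_i=\mathbb EG_i(z_i)$. Equations (11)–(13) give
$$\bar G_{i+1}\le(1+a_i^2)\bar G_i-a_i\|\tilde F_i\|_2^2+2\sigma^2/T^2.$$
By (11), $G_n(z+w)\le2G_n(z)+|w|^2$. Lemma 5 and the hypothesis therefore give $\bar G_n\le C\ell r^2$. Since $\sum a_i^2\le C$ and $(T-n)/T^2\le r^2$, iteration and summation yield
$$\max_i\bar G_i+\sum_ia_i\|\tilde F_i\|_2^2+\sum_i\|\zeta_i\|_2^2\le C\ell r^2.$$
Also $\sum a_i\le C\ell$. By Cauchy–Schwarz and orthogonality of the $\zeta_i$,
$$\|z_T-z_n\|_2\le\Big(\sum_ia_i\Big)^{1/2}\Big(\sum_ia_i\|\tilde F_i\|_2^2\Big)^{1/2}+\Big(\sum_i\|\zeta_i\|_2^2\Big)^{1/2}\le C\ell r.$$
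Finally, $z_T=x_T$ and $\|z_n-\bar y_n/s_n\|_2\le2r$, where $\bar y_n/s_n$ is deterministic. ∎

*Proof of Theorem 3.* Choose $C'$ large and put $U=\sqrt{\operatorname{tr}P_T}/(C'\ell)\in[0,1]$. For every multiple $r$ of $1/T$ in $[T^{-1/4},1/2]$, Lemmas 5–7 and Markov's inequality give
$$\Pr\nolimits_0(U>r)\le\frac CT+\frac{\ell^3\,\mathbb E_0[J\mathbf 1_{\mathcal G}]}{\sqrt{Tr}}\le C\ell^{D/2+3}T^{-1/2}r^{-k-1/2}.$$
Apply Lemma 4 with $r_0=T^{-1/4}$ and $\beta=C\ell^{D/2+3}T^{-1/2}$. Since $\alpha(k)\le1/2$,
$$\mathbb E_0\operatorname{tr}P_T\le C\ell^3\big(T^{-1/2}+\beta^{2\alpha(k)}\big)\le C\ell^{D/2+6}\,T^{-\alpha(k)}.\qquad∎$$
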